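# Learning Many-Class Softmax Classifiers in Sublinear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear classifier over $k$ classes spends $\Theta(kd)$ time on each example in $\mathbb R^d$. Label trees and sampled losses lower this cost, but they change the model or bias the gradient. It has remained unclear when a learner can train and predict in time sublinear in $k$ while keeping the guarantees of the full model.

We locate the boundary for online learning. For softmax regression with class vectors of norm at most $C\ln k$, we match the regret bound of online gradient descent up to a constant, against an adaptive adversary, in $\widetilde O(dk^{\rho(C)+o(1)})$ amortized time per example. The exponent $\rho(C)$ is explicit and below one for every constant $C$. On long polynomial horizons it can be replaced by any positive constant. For every constant margin we also match the multiclass Perceptron in sublinear time. Conversely, under the $\forall\exists$ version of the Strong Exponential Time Hypothesis, no learner saves a polynomial factor on a polynomial horizon once the norm is $\omega(\log k)$ or the margin is $o(1)$. The algorithm treats the softmax layer as a sparsely firing layer of neurons and finds the firing ones by tree search.

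## 1 Introduction

Language modeling, retrieval and face recognition all involve classifiers with a very large number $k$ of classes. The standard output layer keeps one vector $w_y\in\mathbb R^d$ per class and gives class $y$ probability proportional to $e^{\langle w_y,x\rangle}$.

The cost of learning such a layer is the number of examples times the cost per example. For the first factor there are classical dimension-free bounds. Online gradient descent has regret $O(B\sqrt{kT})$ over $T$ rounds against class vectors of norm $B$ [Z03]. The multiclass Perceptron makes $O(k/\gamma^2)$ mistakes at margin $\gamma$ [CS03]. Both compute all $k$ scores in every round. This paper is about the second factor.

One line of work seeks polylogarithmic time by arranging the classes in a tree [BLR09, BLL+09, CL15, DKLM17]. Its guarantees are relative to the performance of the predictors at the nodes. These may perform badly even when a flat linear classifier is perfect. Beygelzimer, Daumé, Langford and Mineiro [BDLM15] point to this representational issue to explain why one-against-all often wins despite its weaker theory.

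A second line keeps the flat model and changes the update. Sampled softmax is in general biased unless its proposal is the softmax itself [BS08, BR18]. Inner product search gives approximate gradients [YKY+18]. Exact updates in time independent of $k$ are known for spherical losses, which exclude the softmax [VBB15].

A third line builds data structures for a fixed weight matrix. Mussmann, Levy and Ermon [MLE17] sample from a softmax with $O(\sqrt k)$ extra work once the top $\sqrt k$ scores are known, and they analyze a sublinear variant based on hashing. Kernel density estimators approximate the normalizer [CS19, CKNS20]. During learning, however, both the weights and the later queries depend on the earlier answers of the structure. This leaves the following question.

> *When can an online learner train and predict in time sublinear, or even polylogarithmic, in the number of classes and still compete with the best flat linear classifier?*

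**Theorem 1.1 (Main result, informal).** *Fix $C>0$, let $B=C\ln k$, and put*
$$\rho(C)=\begin{cases}(3-2\sqrt2)\,C, & C\le 1+\sqrt2,\\[2pt] (C-1)/(C+1), & C\ge 1+\sqrt2.\end{cases}$$
*For $T\ge k$, Algorithm 1 has expected regret at most $3B\sqrt{kT}$ against an adaptive adversary. Its expected amortized time per example, including initialization and prediction, is*
$$\widetilde O\big(d\,k^{\rho(C)+o(1)}\big).$$
*If $T\ge k^{1+a}$ for a constant $a>0$, then $\rho(C)$ can be replaced by $C^2/(8a)$. For every constant margin $\gamma$, a variant makes $O(k/\gamma^2)$ expected mistakes in time $\widetilde O(dk^{1-\Omega(\gamma)})$ per example.*

**Theorem 1.2 (Hardness, informal).** *Assume $\forall\exists$-SETH. For all $A$ and $\delta>0$ there is a constant $\gamma>0$ such that no learner with amortized time $k^{1-\delta}$ can classify half of $k^A$ examples of margin $\gamma$ correctly. The same holds for obtaining regret $T/4$ in softmax regression when $C$ is a large enough constant.*

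**Remark 1.3.** We have $\rho(1)<0.172$, $\rho(2)<0.344$ and $\rho(3)=1/2$. For comparison, rejection sampling from the uniform distribution has exponent $2C$, and the sampler of [MLE17] has exponent at least $1/2$. A direct use of [CKNS20] estimates the normalizer of a fixed matrix with exponent $0.346C$. To our knowledge, Theorem 1.1 is the first worst-case sublinear bound with the regret of the full model for all constant $C$. This scale of $B$ matters, since no class can have constant probability unless $B=\Omega(\log k)$. Theorem 1.2 applies to improper learners, and so to all label-tree methods.

**Key insight: the softmax as a sparsely firing layer.** Deng, Hu, Song, Weinstein and Zhuo [DHS+22] train wide networks in time sublinear in the width. A large bias makes few neurons fire, a tree search reports those neurons, and only they are updated. We use this idea twice. First, we let each class fire at random according to its score, so that an exact softmax sample becomes a threshold search. Second, the trees of [DHS+22] are built for each training point in advance, which is impossible online. We therefore index the classes by an auxiliary, very wide layer of large-bias neurons and visit only its active part.

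**Roadmap.** Section 2 defines the problem and Section 3 outlines the method. Section 4 proves the regret and mistake bounds. Section 5 gives the upper and lower bounds on time, and Section 6 concludes. The appendix contains the data structure and the reductions.

## 2 Preliminaries

### 2.1 Notations

We write $[k]=\{1,\dots,k\}$, $t_+=\max\{t,0\}$ and $L=\ln k$. Vector norms are Euclidean. The number $k$ is sufficiently large in terms of the constants in each statement. The notation $\widetilde O$ hides polylogarithmic factors in the number of operations and in the inverse failure probability. In our upper bounds, $k^{o(1)}$ stands for $\exp(O(L^{3/4}))$.

The upper bounds count real arithmetic, elementary functions, and uniform or Gaussian draws at unit cost. The lower bounds concern randomized RAM algorithms.

### 2.2 Model formalization

**Definition 2.1 (Softmax model).** Let $B=CL$, and let $\mathcal W$ be the set of $k\times d$ matrices whose rows $w_y$ have norm at most $B$. For $\|x\|\le1$ define
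$$s_y=\langle w_y,x\rangle,\qquad Z=\sum_y e^{s_y},\qquad p_W(y\mid x)=e^{s_y}/Z .$$

**Definition 2.2 (Online protocol).** The horizon $T$ is known. In round $t$, an adversary chooses $(x_t,y_t)$ with $\|x_t\|\le 1$. The learner sees $x_t$, predicts $\hat y_t$, and then sees $y_t$. The adversary sees all earlier predictions and weights, but not the learner's private randomness or its timing.

Let $M$ be the number of rounds with $\hat y_t\ne y_t$, and let $\ell_t(W)=-\ln p_W(y_t\mid x_t)$. The regret of the iterates $W_t$ is
$$\mathrm{Reg}=\sum_t\ell_t(W_t)-\min_{U\in\mathcal W}\sum_t\ell_t(U).$$
An improper learner may draw $\hat y_t$ from any distribution $P_t$, and it is charged $-\ln P_t(y_t)$ in place of $\ell_t(W_t)$. Since $1-p\le-\ln p$, its expected total loss is at least $\mathbb E[M]$.

**Definition 2.3 (Margin).** The examples have margin $\gamma$ if there are vectors $u_1,\dots,u_k$ of norm at most one, fixed in advance, with $\langle u_{y_t}-u_z,x_t\rangle\ge\gamma$ for all $t$ and all $z\neq y_t$.

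### 2.3 Problem definition

The goal is regret $O(B\sqrt{kT})$, or $O(k/\gamma^2)$ mistakes, in total time $\widetilde O(Td\,k^{1-\Omega(1)})$. Our method trades query time against update time along the following curve.

**Definition 2.4 (Admissible exponents).** A pair of constants $\rho_q,\rho_u\ge0$ is admissible if
$$(\sqrt{\rho_q}+\Delta\sqrt{\rho_u})^2\ \ge\ (1-\Delta^2)\min\{C\Delta,1\}\qquad\text{for all }\Delta\in[0,1].$$

**Fact 2.5.** *The pair $(\rho(C),\rho(C))$ is admissible. So is every pair with $\rho_q\rho_u\ge C^2/16$.*

*Proof.* For equal exponents the condition reads $\rho\ge\frac{1-\Delta}{1+\Delta}\min\{C\Delta,1\}$. The function $\Delta\frac{1-\Delta}{1+\Delta}$ increases up to $\Delta=\sqrt2-1$ and then decreases. Hence the right side is largest at $\Delta=\min\{\sqrt2-1,1/C\}$, where it equals $\rho(C)$. The second claim follows from $(\sqrt{\rho_q}+\Delta\sqrt{\rho_u})^2\ge4\Delta\sqrt{\rho_q\rho_u}$. ∎

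### 2.4 A complexity hypothesis

We use the two-block case of the Quantified SETH of Bringmann and Chaudhury [BC19], stated for randomized algorithms. It is not known to follow from SETH.

**Hypothesis 2.6 ($\forall\exists$-SETH).** *For every rational $\beta\in(0,1)$ and every $\epsilon_0>0$ there is a $q$ with the following property. No bounded-error algorithm decides in time $O(2^{(1-\epsilon_0)n})$, given a $q$-CNF $\varphi$ on $n$ variables, whether*
$$\forall\sigma\in\{0,1\}^{(1-\beta)n}\ \ \exists z\in\{0,1\}^{\beta n}:\ \varphi(\sigma,z).$$

## 3 Technical Overview

**Key ideas.** If $\hat y\sim p_W(\cdot\mid x)$, then $(e_{\hat y}-e_y)x^\top$ is an unbiased gradient with at most two nonzero rows. The whole cost therefore lies in drawing $\hat y$.

Give class $y$ an exponential clock of rate $e^{s_y}$. The first clock to ring is an exact sample. Say that a class *fires* if it rings by time $\tau$. When $\tau\approx1/Z$, only $O(1)$ classes fire in expectation, and we need a search that lists them.

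Exactness also handles adaptivity. The law of an exact sample does not depend on the randomness of the search structure, so neither the weights nor the adversary can become correlated with that randomness. The same principle links fair and robust near neighbor search [HM19, AHKO26].

**Soft threshold search data structure.** For each score level, we store every class in the leaves that it activates in a tree of large-bias Gaussian neurons. A query visits its own active leaves and subsamples their contents. Such trees are the locality-sensitive filters of [BDGL16, C17, ALRW17]. Subsampling level by level is an idea from density estimation [CKNS20].

Two further steps give the stated exponents. We split the classes into a few groups and recenter each group at a mean. Jensen's inequality then pays for all classes that score below the center. This is a light substitute for the recursive recentering of [AR15], and it is cheap to maintain. Also, a class is indexed again only after its vector has moved by distance one.

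**Theorem 3.1 (Dynamic softmax sampler).** *Fix an admissible pair, an integer $n\ge1$ and $\delta_0\in(0,1)$. There is a data structure that stores $W\in\mathcal W$, initially zero, and supports two operations:*

- *Update$(y,w)$ replaces row $w_y$ by $w$.*
- *Sample$(x)$ returns a class.*

*Suppose a user makes at most $n$ calls, chosen adaptively from earlier outputs. Suppose the sum of $\min\{1,\|w-w_y\|\}$ over all updates is always at most $\Gamma$. Then:*

1. *The interaction is within total variation distance $\delta_0$ of the **ideal run**, in which every Sample$(x)$ is a fresh draw from $p_W(\cdot\mid x)$.*
2. *The expected total time, including initialization, is*
$$\widetilde O\Big(d\,k^{o(1)}\big(n\,k^{\rho_q}+(k+\Gamma)\,k^{\rho_u}\big)\Big).$$

The proof is in Appendices B and C.

**A fast training algorithm.** Let $\Pi$ be the projection onto the ball of radius $B$.

> **Algorithm 1** (step size $\eta$). Start from $W=0$. For $t=1,\dots,T$:
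>
> 1. Receive $x_t$ and predict $\hat y_t\leftarrow$ Sample$(x_t)$.
> 2. Receive $y_t$.
> 3. If $\hat y_t\ne y_t$, call Update$(y_t,\Pi(w_{y_t}+\eta x_t))$ and Update$(\hat y_t,\Pi(w_{\hat y_t}-\eta x_t))$.

**Hardness.** Hardness of nearest neighbor search [R18] or of attention [AS23] does not directly limit a learner. A learner must be given labels, and it may err on the one query that matters. With a $\forall\exists$ formula, every assignment $\sigma$ needs a witness. We label a few assignments by brute force, train on them, and let the learner propose witnesses for the rest. Proposals can be checked, so errors only force us to repeat. Rohatgi [Ro19] used the same quantifier pattern to show that finding many orthogonal pairs is hard. The constant margin comes from Rubinstein's embedding [R18].

## 4 Convergence Analysis

**Theorem 4.1 (Formal version of Theorem 1.1, the regret part).** *Run Algorithm 1 with $n=3T$ and $\delta_0=1/(2T(2B+L))$. For each fixed $U\in\mathcal W$,*
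$$\mathbb E\sum_t\big(\ell_t(W_t)-\ell_t(U)\big)\le\frac{\|U\|_F^2}{2\eta}+\eta T+1.$$
*For $\eta=B\sqrt{k/(2T)}$ we have $\mathbb E[\mathrm{Reg}]\le3B\sqrt{kT}$.*

*Proof.* Every loss lies in $[0,2B+L]$. Passing to the ideal run therefore changes either expectation by at most one.

In the ideal run, let $G_t=(e_{\hat y_t}-e_{y_t})x_t^\top$ and $E_t=G_t-\nabla\ell_t(W_t)$. Then $\|G_t\|_F^2\le2$. The $E_t$ are martingale differences with $\mathbb E\|E_t\|_F^2\le1$. Since projection is nonexpansive,
$$\|W_{t+1}-U\|_F^2\le\|W_t-U\|_F^2-2\eta\langle G_t,W_t-U\rangle+2\eta^2 .$$
Sum over $t$ and use the convexity of $\ell_t$. For all $U\in\mathcal W$ simultaneously,
$$\sum_t\big(\ell_t(W_t)-\ell_t(U)\big)\le\frac{\|U\|_F^2}{2\eta}+\eta T-\sum_t\langle E_t,W_t\rangle+\Big\langle\sum_tE_t,U\Big\rangle .$$
For fixed $U$, the last two terms have mean zero, which proves the first claim.

The maximum of the last term over $\mathcal W$ has mean at most $B\sqrt k\cdot\mathbb E\|\sum_tE_t\|_F\le B\sqrt{kT}$. Hence $\mathbb E[\mathrm{Reg}]\le(\sqrt2+1)B\sqrt{kT}+1$. ∎

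**Separable data.** Fix a constant $\xi\in(0,1]$. Put $C=(1+\xi)/\gamma$, $\eta=\xi L/4$ and $\delta_0=1/T$. In each round, the variant draws $\lceil18\ln T\rceil+1$ samples and predicts the most frequent one. After a mistake, it draws one more sample $z$ and performs step 3 of Algorithm 1 with $z$ in place of $\hat y_t$.

**Theorem 4.2 (Formal version of Theorem 1.1, the margin part).** *On examples of margin $\gamma$, the variant has $\mathbb E[M]\le480k/(\xi\gamma)^2+2$.*

*Proof.* Passing to the ideal run costs at most one mistake in expectation. Let $U$ have rows $u_y$, and let $\Phi=\|W-BU\|_F^2$. Initially $\Phi\le kB^2$, and always $0\le\Phi\le4kB^2$. In a given round write $y=y_t$, $p_z=p_W(z\mid x_t)$ and $\bar p=1-p_y$.

If $\bar p\le1/3$, a mistake has probability at most $1/T$ by Hoeffding's inequality. In expectation, all such rounds together contribute at most one mistake and raise $\Phi$ by at most $4kB^2$.

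Now consider a mistake with $\bar p>1/3$. By convexity of $t\ln t$,
$$\sum_{z\ne y}p_z(s_z-s_y)\ge\sum_{z\ne y}p_z\ln p_z\ge\bar p\ln(\bar p/k)\ge-\bar p\ln(3k).$$
Also $B\gamma-\ln(3k)=\xi L-\ln3\ge2\eta$. So the expected change of $\Phi$ over the fresh sample is at most
$$-2\eta\sum_{z\neq y}p_z(s_z-s_y+B\gamma)+2\eta^2\bar p\ \le\ -2\eta^2\bar p\ \le\ -\tfrac23\eta^2 .$$
The expected number of these mistakes is thus at most $5kB^2/(\frac23\eta^2)\le480k/(\xi\gamma)^2$. ∎

## 5 Running Time Analysis

**Theorem 5.1 (Formal version of Theorem 1.1, the running time part).** *Let $T\ge k$. The expected amortized time of Algorithm 1 with $\eta=B\sqrt{k/(2T)}$, and that of the variant, is $\widetilde O(dk^{\rho(C)+o(1)})$. If $T\ge k^{1+a}$ for a constant $a>0$, Algorithm 1 can be run in expected amortized time $\widetilde O(dk^{C^2/(8a)+o(1)})$.*

*Proof.* Both learners make $\widetilde O(T)$ calls, and $\Gamma\le2T$. Apply Theorem 3.1 with $\rho_q=\rho_u=\rho(C)$.

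In Algorithm 1 each update moves a row by at most $\eta$, so we may also take $\Gamma=2\eta T=B\sqrt{2kT}$. Choose $\rho_u=a/2$ and $\rho_q=C^2/(8a)$, which is admissible by Fact 2.5. Then $(k+\Gamma)k^{\rho_u}=O(BT)$. ∎

The next two results limit further improvement. They are proved in Appendix D.

**Theorem 5.2 (Formal version of Theorem 1.2).** *Assume Hypothesis 2.6. For every integer $A\ge1$ and every $\delta\in(0,1)$ there is a $\gamma>0$ for which no learner has the following guarantee. For all large $k$, all $d\le L^2$ and every fixed sequence of $T=k^A$ examples of margin $\gamma$, it has $\mathbb E[M]\le T/2$ and expected total time at most $Tk^{1-\delta}$.*

*Consequently, for $C\ge2/\gamma$, no learner with this running time has $\mathbb E[\mathrm{Reg}]\le T/4$ on all sequences.*

**The value of the exponent.** In the *planted neighbor problem* with correlation $\theta$, we preprocess $k$ uniform points of $\{\pm1\}^d$, where $d=\lceil L^3\rceil$. A query is a uniformly chosen data point with each coordinate flipped independently with probability $(1-\theta)/2$. The task is to identify that point.

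**Proposition 5.3.** *Let $C>1$. Suppose that at some horizon $T=k^{1+o(1)}$, a learner has expected regret $o(T)$ and expected amortized time $k^{\rho'+o(1)}\mathrm{poly}(d)$. Then for each $\theta\in(1/C,1)$, the planted neighbor problem can be solved with probability $1-o(1)$, preprocessing time $k^{1+\rho'+o(1)}$ and query time $k^{\rho'+o(1)}$.*

Hashing solves this problem with $\rho'=(1-\theta)/(1+\theta)$, and this is optimal in the list-of-points model [ALRW17]. As $\theta\downarrow1/C$, the value tends to $(C-1)/(C+1)$. So for $C\ge1+\sqrt2$, any learner that beats $\rho(C)$ on such horizons would also beat the hashing barrier for near neighbor search.

## 6 Conclusion

At logarithmic norm or constant margin, online multiclass learning takes time polynomially smaller than the number of classes, with the usual regret and mistake bounds. Under $\forall\exists$-SETH, this range cannot be enlarged on polynomial horizons. In particular, polylogarithmic time is impossible already at a small constant margin.

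The results have limits. The $k^{o(1)}$ factors are large, so the algorithm is an asymptotic result. It maintains $W$ explicitly and predicts by sampling, and it does not compute exact probabilities. Proposition 5.3 is a reduction, not an unconditional lower bound. We do not know the best exponent for $C<1+\sqrt2$ or for long horizons, nor whether Theorem 5.2 follows from SETH alone.

# Appendix

**Roadmap.** Appendix A lists the tools we cite. Appendix B analyzes one tree of large-bias neurons. Appendix C proves Theorem 3.1. Appendix D proves Theorem 5.2 and Proposition 5.3.

## A Preliminary

**Fact A.1 (Gaussian tails and Slepian's inequality).** *Let $Q(t)=\Pr[\mathcal N(0,1)\ge t]$. For $t\ge0$,*
$$\frac{e^{-t^2/2}}{3(1+t)}\le Q(t)\le e^{-t^2/2}.$$
*For jointly Gaussian standard normals $X,Y$, the probability $\Pr[X\ge s,\,Y\ge t]$ is nondecreasing in their correlation.*

**Fact A.2 (Exponential clocks).** *Among independent exponential variables, the index of the minimum is distributed in proportion to the rates. It is independent of the value of the minimum.*

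**Lemma A.3 (Sparsification [IPZ01]).** *For all $q$ and $\zeta>0$ there is a $c$ with the following property. In time $2^{\zeta n}\mathrm{poly}(n)$, any $q$-CNF on $n$ variables can be written as an equivalent disjunction of at most $2^{\zeta n}$ CNFs on the same variables, each with at most $cn$ clauses.*

**Lemma A.4 (Algebraic geometry codes [SAK+01], as used in [R18]).** *There are absolute constants $\kappa\in(0,1)$ and $\Lambda$ such that the following holds for every large enough fixed prime $p$, with $\mathbb F=\mathbb F_{p^2}$. For every large $s$, one can construct in $\mathrm{poly}(s)$ time a linear map $\mathrm{Enc}:\mathbb F^s\to\mathbb F^{s'}$ with $s'\le\Lambda s$, and a linear code $\mathcal C'\subseteq\mathbb F^{s'}$, such that:*

- *the first $s$ coordinates of $\mathrm{Enc}(v)$ equal $v$;*
- *$\mathcal C'$ contains every coordinatewise product $\mathrm{Enc}(v)*\mathrm{Enc}(v')$;*
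- *$\mathcal C'$ has relative distance at least $\kappa$.*

## B Trees of Large-Bias Neurons

Fix an admissible pair, and set
$$\epsilon=L^{-1/4},\qquad m=\lceil\sqrt L\rceil,\qquad h=\sqrt{2L/m}.$$
For $\theta\in[0,1/(1+\epsilon)]$, define two biases
$$b_q=\frac{\sqrt{\rho_u}+\theta\sqrt{\rho_q}}{\sqrt{1-\theta^2}},\qquad b_u=\frac{\sqrt{\rho_q}+\theta\sqrt{\rho_u}}{\sqrt{1-\theta^2}}.$$
Direct calculation gives
$$b_u-\theta b_q=\sqrt{\rho_q(1-\theta^2)},\qquad b_q-\theta b_u=\sqrt{\rho_u(1-\theta^2)},\qquad b_q^2+\rho_q=b_u^2+\rho_u. \tag{1}$$

**Definition B.1 ($\theta$-tree).** Let $P_0=Q(hb_q)\,Q(h\sqrt{\rho_q})$ and $N=\lceil\ln(2m)/P_0\rceil$. Take the complete $N$-ary tree of depth $m$. For each depth, draw $N$ independent standard Gaussian vectors, called neurons. They label the outgoing edges of every node at that depth.

A neuron $g$ fires on a unit *query* $\bar x$ if $\langle g,\bar x\rangle\ge hb_q$. It fires on a unit *row* $v$ if $\langle g,v\rangle\ge hb_u$. A leaf is *active* if all neurons on its path fire.

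Only the $mN$ neurons are stored. The active leaves form the product of $m$ firing sets. After evaluating the neurons, we can list these leaves in $O(m)$ time each.

**Lemma B.2 (Sparsity and coverage).** *Fix a unit query $\bar x$ and a unit row $v$. Let $\theta'=\langle\bar x,v\rangle$ and $\Delta=(\theta-\theta'_+)_+$.*

1. *$N=k^{o(1)}$ and $N^m\le\exp(O(L^{5/4}))$.*
2. *The expected numbers of active leaves of $\bar x$ and of $v$ are at most $k^{\rho_q+o(1)}$ and $k^{\rho_u+o(1)}$, respectively.*
3. *If $\theta'\ge\theta$, then $\bar x$ and $v$ share an active leaf with probability at least $1/2$.*
4. *The expected number of shared active leaves is at most $k^{\rho_q+o(1)}(k^{-1}+e^{-B\Delta})$.*

*Proof.* **Parts 1 and 2.** Since $1-\theta^2\ge\epsilon/2$, we have $b_q^2=O(L^{1/4})$. Fact A.1 gives
$$N\le L^{O(1)}\exp\big(h^2(b_q^2+\rho_q)/2\big).$$
As $h^2/2\le\sqrt L$, this proves Part 1. As $mh^2/2=L$, it also gives
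$$N^m\le k^{b_q^2+\rho_q+o(1)}. \tag{2}$$
A given leaf is active for $\bar x$ with probability at most $k^{-b_q^2}$, and for $v$ with probability at most $k^{-b_u^2}$. Part 2 follows from (1) and (2).

**Part 3.** Let $P(t)=\Pr[X\ge hb_q,\ Y\ge hb_u]$ for standard normals with correlation $t$. For $t=\theta$, write $Y=\theta X+\sqrt{1-\theta^2}\,X'$ with $X'$ independent of $X$. By (1), the events $X\ge hb_q$ and $X'\ge h\sqrt{\rho_q}$ together imply $Y\ge hb_u$. Hence $P(\theta')\ge P(\theta)\ge P_0$. The probability that some depth has no neuron firing on both vectors is at most $me^{-NP_0}\le1/2$.

**Part 4.** If $\theta'>\theta$, then $\Delta=0$ and Part 2 applies. If $\theta'<0$, then $P(\theta')\le P(0)$. So assume $0\le\theta'\le\theta$, and put
$$c_1=\frac{b_q-\theta'b_u}{1-\theta'^2},\qquad c_2=\frac{b_u-\theta'b_q}{1-\theta'^2}.$$
Both are nonnegative by (1). At correlation $\theta'$, the variable $c_1X+c_2Y$ has variance
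$$V=c_1b_q+c_2b_u=b_q^2+\frac{(b_u-\theta'b_q)^2}{1-\theta'^2}.$$
It is at least $hV$ when the neuron fires on both vectors. Therefore $P(\theta')\le e^{-h^2V/2}$, and $P(\theta')^m\le k^{-V}$.

Let $\Delta^*=(\theta-\theta')/(1-\theta\theta')$, which lies in $[\Delta,1)$. We have
$$1-\Delta^{*2}=\frac{(1-\theta^2)(1-\theta'^2)}{(1-\theta\theta')^2},\qquad b_u-\theta'b_q=\frac{(1-\theta\theta')(\sqrt{\rho_q}+\Delta^*\sqrt{\rho_u})}{\sqrt{1-\theta^2}}.$$
Admissibility now gives
$$V-b_q^2=\frac{(\sqrt{\rho_q}+\Delta^*\sqrt{\rho_u})^2}{1-\Delta^{*2}}\ge\min\{C\Delta,1\}.$$
By (2), the expected number of shared leaves is at most $k^{\rho_q+o(1)-\min\{C\Delta,1\}}$. ∎

## C Soft Threshold Search Data Structure

### C.1 Maintaining centered groups

Along with $w_y$ we keep a stale copy $\tilde w_y$, initially zero. Update overwrites $w_y$. If now $\|w_y-\tilde w_y\|>1$, it also performs a *refresh* $\tilde w_y\leftarrow w_y$. A row moves by more than one between its refreshes, so there are at most $\Gamma$ refreshes in total.

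The classes are partitioned into an ordered list of groups $G_1,G_2,\dots$ by the following procedures. Initialization calls Regroup once.

> **Regroup.** While the set $R$ of ungrouped classes is nonempty, append a new group, with index $i$, defined by
> $$n_i=|R|,\qquad\mu_i=\frac1{n_i}\sum_{y\in R}\tilde w_y,\qquad G_i=\{y\in R:\|\tilde w_y-\mu_i\|\le(1+\epsilon)B\}.$$
> Its *age* is zero. The values $n_i$ and $\mu_i$ stay fixed during its life.
>
> **Refresh$(y)$.** Remove $y$ from its group, overwrite $\tilde w_y$, and add one to every age. If some group $i$ has age above $\epsilon n_i/2$, dissolve the first such group and all later groups. Then call Regroup.

**Lemma C.1.** *There are always $O(L/\epsilon)$ groups. In total, classes are inserted into groups $(k+\Gamma)L^{O(1)}$ times, and forming the groups takes time $d(k+\Gamma)L^{O(1)}$. Between operations, every group and every $\|x\|\le1$ satisfy*
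$$|G_i|\,e^{\langle\mu_i,x\rangle}\le e^{1+\epsilon B}Z=k^{o(1)}Z. \tag{3}$$

*Proof.* The mean of $\|\tilde w_y-\mu_i\|^2$ over $R$ is at most $B^2$. By Markov's inequality, creating $G_i$ leaves at most $n_i/(1+\epsilon)^2\le(1-\epsilon)n_i$ classes outside $G_1,\dots,G_i$. While $G_i$ lives, no earlier group is dissolved, so each refresh raises this count by at most one. Hence $n_{i+1}\le(1-\epsilon/2)n_i$. This bounds the number of groups.

Suppose group $i$ triggers a dissolution at age $t>\epsilon n_i/2$. Then at most $n_i+t\le(1+2/\epsilon)t$ classes become ungrouped. Charge them to the $t$ refreshes during the life of that group. Each refresh is charged by $O(L/\epsilon)$ groups. A refresh without a dissolution leaves only one class ungrouped. Finally, Regroup spends $O(dL/\epsilon)$ time per ungrouped class. This proves the two totals.

For (3), let $R$ be the set from which $G_i$ was created. At most $\epsilon n_i/2$ of its stale rows have changed, each by at most $2B$. Their current mean is therefore within $\epsilon B$ of $\mu_i$. By Jensen's inequality,
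$$eZ\ge\sum_{y\in R}e^{\langle\tilde w_y,x\rangle}\ge n_i\,e^{\langle\mu_i,x\rangle-\epsilon B}.$$
Since $|G_i|\le n_i$, the claim follows. ∎

### C.2 The index

Let $D=(1+\epsilon)^2B$ and $K=\lceil\log_2(nk/\delta_0)+2L^2\rceil$. For each integer *level* $1\le j\le(1+\epsilon)B$, draw $K$ independent $(j/D)$-trees over $\mathbb R^{d+2}$. Their neurons are drawn once and shared by all groups.

For a class $y$ in a group with center $\mu$, and for an input $x$, form the unit vectors
$$v_y=\Big(\tfrac{\tilde w_y-\mu}{D},\ \sqrt{1-\tfrac{\|\tilde w_y-\mu\|^2}{D^2}},\ 0\Big),\qquad\bar x=\big(x,\ 0,\ \sqrt{1-\|x\|^2}\big).$$
Put $\theta_y=\langle v_y,\bar x\rangle$, so that $D\theta_y=\langle\tilde w_y-\mu,x\rangle$. The level of $y$ for this input is $j(y)=\max\{0,\lfloor D\theta_y\rfloor\}$.

For every group and tree, a dictionary maps each leaf to the list of members for which that leaf is active. Empty lists are not stored. Level $0$ has one leaf, always active, which lists the whole group.

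Dictionaries and lists are balanced search trees with access by rank. By Lemma B.2(1), each operation on them costs $L^{O(1)}$. By Lemma B.2(2), inserting a class takes expected time $dKk^{\rho_u+o(1)}$, provided $v_y$ is independent of the neurons. Removing it later costs the same, up to a factor $L^{O(1)}$.

### C.3 The query

For $\tau>0$, let $\pi_y=1-\exp(-\tau e^{s_y})$, where $s_y$ is the true score.

> **Fire$(x,\tau)$.** For every group, with center $\mu$, and every level $j$:
>
> 1. Set $r=\min\{1,\ \tau e^{\langle\mu,x\rangle+j+2}\}$.
> 2. Visit the leaves of level $j$ that are active for $\bar x$. Mark each entry of their lists independently with probability $r$.
> 3. Discard a marked entry $y$ unless $j(y)=j$ and its leaf is the first leaf of level $j$ active for both $\bar x$ and $v_y$. Leaves are ordered by tree and then lexicographically.
> 4. Report each remaining $y$ independently with probability $\pi_y/r$.

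Step 3 is the usual device for sampling from a union of sets [KLM89]. Step 4 is well defined, since $j(y)=j$ implies $s_y\le\langle\mu,x\rangle+j+2$, and so $\pi_y\le r$. Call $y$ *covered* if $v_y$ and $\bar x$ share an active leaf at level $j(y)$.

**Lemma C.2 (Correctness and running time of Fire).** *For any fixed neurons, Fire reports each covered class independently with probability $\pi_y$, and it reports no other class.*

*If the rows, the groups, $x$ and $\tau$ are independent of the neurons, then each class is uncovered with probability at most $2^{-K}$. In that case the expected time is $dK^2k^{\rho_q+o(1)}(1+\tau Z)$.*

*Proof.* A covered class has exactly one entry that can pass step 3, and an uncovered class has none. This gives the first claim. Classes of level $0$ are always covered. If $j(y)\ge1$, then $\theta_y\ge j(y)/D$, and Lemma B.2(3) applies to each of the $K$ trees.

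For the time, fix a group $G$ and a level $j$. There are $L^{O(1)}$ such pairs. Listing the active leaves takes expected time $dKk^{\rho_q+o(1)}$. We generate marks by geometric jumps, at cost $L^{O(1)}$ per list and per mark. The first shared leaf of a marked class is found by evaluating all neurons of the level, in time $dKk^{o(1)}$. It remains to count the marks.

At level $0$, their expected number is $r|G|\le k^{o(1)}\tau Z$ by (3).

For $j\ge1$, let $\Delta_y=(j/D-(\theta_y)_+)_+\le1$. We have $j-D\Delta_y\le D(\theta_y)_+$ and $D-B\le3\epsilon B$. Thus
$$re^{-B\Delta_y}\le\tau e^{2+3\epsilon B}\,e^{\langle\mu,x\rangle+D(\theta_y)_+}\le k^{o(1)}\,\tau\big(e^{s_y}+e^{\langle\mu,x\rangle}\big).$$
By Lemma B.2(4) and (3), the expected number of marks in one tree is at most
$$k^{\rho_q+o(1)}\sum_{y\in G}\big(k^{-1}+re^{-B\Delta_y}\big)\le k^{\rho_q+o(1)}(1+\tau Z).$$
Summing over trees, levels and groups completes the proof. ∎

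> **Sample$(x)$.** Let $\tau_i=2^ie^{-B}/k$, and let $I=O(L)$ be the first index with $\tau_I\ge e^B$. For $i=0,\dots,I$:
>
> 1. Set $S\leftarrow$ Fire$(x,\tau_i)$.
> 2. If $S\neq\emptyset$, draw for each $y\in S$ an exponential variable of rate $e^{s_y}$ conditioned to be at most $\tau_i$. Return the class with the smallest value.
>
> If every $S$ was empty, compute all $k$ scores and sample directly.

### C.4 Proof of Theorem 3.1

Consider a *repaired run*. After each call to Fire, every uncovered class is added to the output independently with probability $\pi_y$, at no cost.

**The repaired run is ideal.** Condition on the neurons and the past. By Lemma C.2, the repaired set contains each class independently with probability $\pi_y$. It is therefore distributed as the set of clocks that ring by time $\tau_i$, and step 2 supplies their ringing times. By Fact A.2, given that Sample stops at index $i$, its output has law $p_W(\cdot\mid x)$. The final fallback has this law too.

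**Independence.** The conditional law of each repaired set does not depend on the neurons. The stale rows and the groups are determined by the user's calls. By induction, the history of calls, repaired sets and returned classes is independent of the neurons. So Lemma C.2 and the insertion bound apply at every step of the repaired run, conditionally on this history.

**Time of the repaired run.** We have $\tau_0Z\le1$. For $i\ge1$, index $i$ is reached with probability at most $e^{-\tau_{i-1}Z}=e^{-\tau_iZ/2}$. Since $(1+t)e^{-t/2}\le2$, each index contributes expected time $dK^2k^{\rho_q+o(1)}$. The fallback occurs with probability at most $e^{-\tau_IZ}\le e^{-k}$. By Lemma C.1, initialization and all refreshes take expected time $dK(k+\Gamma)k^{\rho_u+o(1)}$. The rest of an update costs $O(d)$.

**The actual run.** Couple the two runs so that they agree until some class is uncovered. Coverage does not depend on $\tau$, so this happens with probability at most $nk2^{-K}\le\delta_04^{-L^2}$. This proves Part 1.

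By Lemma B.2(1), initialization and each operation cost at most $dK^2\exp(O(L^{5/4}))$ in the worst case. The failure event therefore adds only $O(ndK^2)$ to the expected time. This proves Part 2. ∎

## D More Details about the Lower Bounds

### D.1 From formulas to margins

The next lemma is Rubinstein's construction [R18]. We include the proof because we need a gap for every non-witness.

**Lemma D.1.** *For all $c,\zeta>0$ there are constants $\alpha\ge\gamma>0$ with the following property. Let $\psi(\sigma,z)$ be a CNF with $n$ variables and at most $cn$ clauses, where $z\in\{0,1\}^{\beta n}$ and $n$ is large. There are vectors $x_\sigma$ and $u_1,\dots,u_k$ of norm at most one in dimension $O(n)$, each computable in $\mathrm{poly}(n)$ time, such that:*

1. *$2^{\beta n}\le k\le2^{(\beta+\zeta)n}$.*
2. *Either $\langle x_\sigma,u_y\rangle=\alpha$, in which case we call $y$ a witness for $\sigma$, or $\langle x_\sigma,u_y\rangle\le\alpha-\gamma$.*
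3. *$\sigma$ has a witness if and only if $\psi(\sigma,z)$ holds for some $z$.*

*Proof.* Take a large constant $r$, a prime $p\in(r,2r]$, and $s=\lceil cn/r\rceil$. Let $f_\sigma,g_z\in\{0,1\}^{rs}$ indicate the clauses not satisfied by $\sigma$ and by $z$, respectively, padded with zeros. Then $\psi(\sigma,z)$ holds exactly when their supports are disjoint.

Cut each vector into $r$ blocks of length $s$, and use Lemma A.4 to define
$$F(\sigma,z)=\sum_{j=1}^r\mathrm{Enc}(f_\sigma^j)*\mathrm{Enc}(g_z^j)\in\mathcal C'.$$
Let $\mathcal Z$ be the subspace of $\mathcal C'$ that vanishes on the first $s$ coordinates. Each of those coordinates of $F(\sigma,z)$ counts at most $r<p$ intersections. Hence $F(\sigma,z)\in\mathcal Z$ if and only if $\psi(\sigma,z)$ holds. For $r$ large enough, $|\mathcal Z|\le(2r)^{2\Lambda s}\le2^{\zeta n}$.

The classes are the pairs $(z,\omega)$ with $\omega\in\mathcal Z$. Index coordinates by $(i,v)\in[s']\times\mathbb F^r$, and set
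$$x_\sigma(i,v)=\frac{\mathbf 1[v_j=\mathrm{Enc}(f^j_\sigma)_i\text{ for all }j]}{\sqrt{s'}},\qquad u_{z,\omega}(i,v)=\frac{\mathbf 1[\sum_jv_j\mathrm{Enc}(g_z^j)_i=\omega_i]}{p^r\sqrt{s'}}.$$
Both have norm at most one. Their inner product is $p^{-r}$ times the fraction of coordinates on which $F(\sigma,z)$ and $\omega$ agree. This fraction is one if the two codewords are equal and at most $1-\kappa$ otherwise. Take $\alpha=p^{-r}$ and $\gamma=\kappa\alpha$. ∎

Only the vectors $x_\sigma$ are shown to the learner. Scaling them by a factor in $[1/2,1]$ makes their entries dyadic and at worst halves the margin, so no real arithmetic is needed.

### D.2 A learner finds most witnesses

Let $H=2^{(1-\beta)n}$ be the number of assignments $\sigma$.

**Lemma D.2.** *Suppose a learner has the guarantee in Theorem 5.2 for the margin $\gamma$ of Lemma D.1. Then in time $(Tk^3+Hk^{1-\delta})\,\mathrm{poly}(n)$, with probability at least $1-4^{-n}$, we can find witnesses for all but at most $H/k$ of the assignments that have one.*

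*Proof.* We work in phases. An assignment is *resolved* once a witness for it has been found. At the start of a phase, let $P$ be the set of unresolved assignments that have a witness.

**Isolation.** As in [VV86], choose $j$ uniformly from $\{1,\dots,\lceil\log_2k\rceil+1\}$ and keep each class independently with probability $2^{-j}$. Let $P'\subseteq P$ consist of the assignments with exactly one kept witness.

If $\sigma$ has $w$ witnesses, some $j$ satisfies $2w\le2^j<4w$. For this $j$,
$$\Pr[\sigma\in P']\ge w2^{-j}(1-w2^{-j})\ge1/8.$$
Hence $\mathbb E|P'|=\Omega(|P|/\log k)$. Label each $\sigma\in P'$ by its kept witness. These examples have margin $\gamma$, as we see by replacing the vectors of the discarded classes by zero.

**Training.** Choose $t$ uniformly from $[T]$. Feed a fresh learner $t-1$ independent uniform examples from $P'$. We obtain them by drawing uniform assignments and testing membership in $P'$ by brute force. Abandon the phase if this needs more than $100Tk^2$ draws, or if the learner takes more than $100Tk^{1-\delta}$ steps.

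**Prediction.** For every unresolved $\sigma$, run the learner's next prediction on $x_\sigma$ for at most $100k^{1-\delta}$ steps. Record the output if it is a witness. Then undo the changes to the learner's memory.

**Progress.** Condition on $P'$, and suppose $|P'|\ge H/k^2$. Without the three cutoffs, the prediction on a uniform $\sigma\in P'$ is distributed as a uniformly chosen round of a run on $T$ independent examples. It is therefore correct with probability at least $1/2$. By Markov's inequality, each cutoff interferes with probability at most $1/100$.

So when $|P|\ge H/k$, the expected number of newly resolved assignments is at least
$$\tfrac13\big(\mathbb E|P'|-H/k^2\big)=\Omega(|P|/n).$$
Thus the expectation of the integer $|P|\cdot\mathbf 1[|P|\ge H/k]$ shrinks by a factor $1-\Omega(1/n)$ in each phase. After $O(n^2)$ phases it is at most $4^{-n}$, and Markov's inequality gives the claimed probability. The cutoffs give the time bound. ∎

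### D.3 Proof of Theorem 5.2

Suppose that for some $A$ and $\delta$, such a learner exists for every $\gamma>0$. Put
$$\beta=\frac1{2A+7},\qquad\zeta=\frac{\beta\delta}4 .$$
Let $\varphi$ be a $q$-CNF, for any fixed $q$. Apply Lemma A.3, and run Lemma D.2 on each of the resulting formulas. With probability $1-o(1)$, all runs succeed.

Since $k\le2^{2\beta n}$, we have $Tk^3=k^{A+3}\le H$. Up to polynomial factors, the total time is at most
$$2^{\zeta n}\cdot H\cdot2^{(\beta+\zeta)(1-\delta)n}\le2^{(1-\beta\delta/2)n}.$$

An assignment resolved in any run extends to a satisfying assignment of $\varphi$. If $\forall\sigma\exists z\,\varphi$ is true, then at most $2^{(\zeta-\beta)n}H$ assignments are resolved in no run. So if more remain, we answer "false". Otherwise we try every $z$ for each remaining $\sigma$, in time $2^{(1-\beta+\zeta)n}\mathrm{poly}(n)$.

The whole algorithm takes time $O(2^{(1-\beta\delta/3)n})$. The saving in the exponent does not depend on $q$, which contradicts Hypothesis 2.6.

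For the last claim, let $C\ge2/\gamma$, and consider examples of margin $\gamma$. The matrix with rows $Bu_y$ has loss at most $ke^{-B\gamma}\le1/k$ per round. Expected regret at most $T/4$ would then give $\mathbb E[M]\le T/4+T/k\le T/2$. ∎

### D.4 Proof of Proposition 5.3

Scale the data points and the queries to unit norm. Let the rows of $U\in\mathcal W$ be the data points multiplied by $B$.

Take a random query with source $y$, and a class $z\ne y$. The difference $s_z-s_y$ under $U$ has mean $-B\theta$. It is a sum of $d$ independent terms in $[-2B/d,2B/d]$. By Hoeffding's lemma, the expected loss of $U$ is at most
$$\sum_{z\ne y}\mathbb E\,e^{s_z-s_y}\le k\,e^{-B\theta+2B^2/d}=o(1),$$
because $C\theta>1$. Hence the learner makes $o(T)$ expected mistakes on $T$ independent queries labeled by their sources.

To preprocess, choose $t$ uniformly from $[T]$ and train on $t-1$ labeled queries that we generate ourselves. To answer a query, run the next prediction and undo its changes to memory. Cut off training and prediction at $L$ times the bounds on their expected costs. The answer is correct with probability $1-o(1)$, within the stated time bounds. ∎
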